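# Sweeping the Scaling Parameter in a Projection and Contraction Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

He's projection and contraction (PC) method admits the scalings $G=\mathrm{diag}(\omega I,\omega^{-1}I)$. They leave the matrix of the complementarity problem unchanged and therefore appear useless as preconditioners. We show that moving $\omega$ along a predetermined sawtooth removes the right-hand side and the cost from the convergence rate. Consider a solvable linear program in standard form with $\|A\|=1$, and let $\kappa$ be the largest norm of the pseudoinverse of an independent set of columns. Then $O(\kappa^2p^4\log^3(2\kappa p))$ iterations bring the residual below $O(2^{-p})$ times the initial distance to the solution set. This schedule needs an upper bound on $\kappa$. A second schedule, the same for all problems, gives a polynomial bound with larger exponents. Consequently the PC method and the extragradient method, without averaging or restarts, approximate the solution of transportation problems with integral data to within $\varepsilon$ in a number of iterations polynomial in the input length and $\log(1/\varepsilon)$. With constant or increasing $\omega$, a residual $\varepsilon$ can require $\Omega(\varepsilon^{-1/2})$ iterations on a problem with two variables.

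## 1. Introduction

This paper studies the scaled PC method of He [7, Section 5]. The method treats a linear program as a complementarity problem with a skew-symmetric matrix $M$ and a vector $q$, and it uses only matrix-vector products and projections onto an orthant. It converges linearly, but the rate involves an error bound constant that depends on $q$. Even for a transportation problem of fixed size, the rate can be arbitrarily poor.

A scaling $G$ replaces $M$ by $G^{-1/2}MG^{-1/2}$, and He asks for the best choice of $G$. We ask what can be gained from the scalings that do *not* change $M$. They include the family $G=\mathrm{diag}(\omega I,\omega^{-1}I)$, on which the contraction constant in [7, (32′)] does not depend at all.

We find that this one parameter suffices to eliminate $q$ from the rate. The weight $\omega$ is raised slowly over a wide range, dropped, and raised again. Each sweep reduces a suitable error by a fixed factor, whatever the data $b$ and $c$. The iteration and its step-size rule are unchanged.

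Section 2 contains the perturbation results that we need. Section 3 states the algorithm and compares it with earlier work, and Section 4 proves the main theorem. Section 5 gives a schedule without parameters. Section 6 treats transportation problems and gives lower bounds, and Section 7 contains closing remarks.

Norms are Euclidean or spectral unless indicated. We write $x_+$ for the positive part, $P_\Omega$ for the projection onto $\Omega$, and $w_x,w_y$ for the primal and dual parts of a vector $w$. Arithmetic is exact.

## 2. Theoretical Background

For a nonzero $m\times n$ matrix $A$, consider

$$\text{(P)}\quad \min\{c^Tx\mid Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad\max\{b^Ty\mid A^Ty\le c\}.$$

Denote the solution sets by $X(b,c)$ and $Y(b,c)$. We assume throughout that $\Omega^*=X(b,c)\times Y(b,c)$ is nonempty. With $u=(x,y)$ and

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix},\qquad\Omega=\{u\mid x\ge0\},$$

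the set $\Omega^*$ consists of the zeros of the residual $e(u)=u-P_\Omega[u-(Mu+q)]$.

Let $B$ range over the linearly independent sets of columns of $A$, and put

$$H=\max\{1,\max_B\|A_B^\dagger\|\},\qquad \kappa=\|A\|\max_B\|A_B^\dagger\|.$$

Call $b$ *admissible* if (P) is feasible, and $c$ *admissible* if (D) is feasible. The first lemma is a form of the Lipschitz theorem of Mangasarian and Shiau [12]. We prove it by the argument of Cook et al. [6] in order to identify the constant.

**Lemma 1.** *Let $b,b',c,c'$ be admissible and $(x,y)\in X(b,c)\times Y(b,c)$. Then*

$$\operatorname{dist}(x,X(b',c))\le H\|b-b'\|,\qquad\operatorname{dist}(y,Y(b,c'))\le H\|c-c'\|.$$

*Proof.* Say that $v$ conforms to $v^0$ if each $v_i$ is zero or has the sign of $v^0_i$.

Take $\bar x\in X(b',c)$. The vectors $v$ that conform to $\bar x-x$ and satisfy $Av=b'-b$ form a pointed polyhedron whose vertices have independent supports. Hence $\bar x-x=v+v'$, where both terms conform to $\bar x-x$, $Av'=0$, and $\|v\|\le H\|b'-b\|$. Both $x+v$ and $x+v'$ are nonnegative. Optimality of $x$ gives $c^Tv'\ge0$, so $x+v=\bar x-v'\in X(b',c)$.

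Take $\bar y\in Y(b,c')$, and let $s=c-A^Ty$ and $\bar s=c'-A^T\bar y$. Consider the polyhedron of all $v$ such that $c'-c-A^Tv$ conforms to $\bar s-s$. Each minimal face has the form $\{v\mid A_B^Tv=(c'-c)_B\}$ and so contains a point of norm at most $H\|c'-c\|$. Hence $\bar y-y=v+v'$, where $v$ lies in the polyhedron, $\|v\|\le H\|c'-c\|$, and $-A^Tv'$ conforms to $\bar s-s$. Then $y+v'$ is feasible for $c$, and $y+v$ is feasible for $c'$. Thus $b^Tv'\le0$ and $y+v\in Y(b,c')$. ∎

In particular, since zero is a primal solution for $b=0$ and a dual solution for $c=0$,

$$\operatorname{dist}(0,\Omega^*)\le H\|q\|.\tag{1}$$

We use two maximal monotone operators. The first is $T(w)=Mw+q+\mathcal N_\Omega(w)$, where $\mathcal N_\Omega$ is the normal cone. For $\xi=(d,r)$,

$$\xi\in T(w)\iff w\in X(b+r,c-d)\times Y(b+r,c-d).$$

The second is the subdifferential of the duality gap $\Phi(u)=f(x)+h(y)$. Here $f(x)=c^Tx$ and $h(y)=-b^Ty$ on the respective feasible sets, and both are $+\infty$ elsewhere. Thus

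$$\xi\in\partial\Phi(w)\iff w\in X(b,c-d)\times Y(b+r,c).$$

Lemma 1 shows immediately that these operators are close.

**Lemma 2.** *If $\xi=(d,r)\in T(w)$, there is $\hat w$ with $\xi\in\partial\Phi(\hat w)$, $\|\hat w_x-w_x\|\le H\|r\|$ and $\|\hat w_y-w_y\|\le H\|d\|$.*

Let $\mathcal S$ be maximal monotone and $s>0$. By Minty's theorem [13, Chapter 12], every $z$ can be written as $z=z'+s\zeta'$ with $\zeta'\in\mathcal S(z')$. If $\zeta\in\mathcal S(z)$, monotonicity gives $(\zeta-\zeta')^T\zeta'\ge0$, that is,

$$\|\zeta'\|^2+\|\zeta-\zeta'\|^2\le\|\zeta\|^2.\tag{2}$$

**Lemma 3.** *Let $\zeta\in T(z)$, $\xi\in T(w)$ and $\|\zeta\|,\|\xi\|\le a$. Write $z=z'+s\zeta'$ with $s>0$ and $\zeta'\in T(z')$. Then*

$$\|\zeta'\|^2\le\|\xi\|^2+\frac2s\left[(\zeta-\xi)^T(z-w)+6Ha^2\right].\tag{3}$$

*With $\partial h$ in place of $T$, (3) holds without the term $6Ha^2$ and without any bound on $\zeta,\xi$.*

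*Proof.* For a subdifferential, adding three subgradient inequalities gives

$$\zeta^T(z-w)+\xi^T(w-z')+\zeta'^T(z'-z)\ge0.$$

For $T$, apply this to the three points supplied by Lemma 2. Each point moves by at most $Ha$, and by (2) its coefficient has norm at most $2a$. The left side is therefore at least $-6Ha^2$.

In both cases the left side equals $(\zeta-\xi)^T(z-w)-s\zeta'^T(\zeta'-\xi)$. It remains to use $2\zeta'^T(\zeta'-\xi)\ge\|\zeta'\|^2-\|\xi\|^2$. ∎

## 3. The Swept Algorithm and Its Relation to Other Algorithms

The following is PC Algorithm 2 of [7] with $G=\mathrm{diag}(\omega_kI,\omega_k^{-1}I)$.

**Swept PC Algorithm.**

**Step 0.** Fix $0<\Delta_1\le\Delta_2<2$, weights $\omega_k>0$, and $u^0\in\Omega$. Set $k=0$.

**Step 1.** With $(x,y)=u^k$ and $\omega=\omega_k$, compute

$$\tilde x=\left(x-\omega^{-1}(c-A^Ty)\right)_+,\qquad\tilde y=y-\omega(Ax-b).$$

**Step 2.** Choose any $\gamma_k\in[\Delta_1,\Delta_2]$ and set, with $0/0=0$,

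$$\alpha_k=\frac{\omega^2\|A(x-\tilde x)\|^2+\|A^T(y-\tilde y)\|^2}{\omega^2\|x-\tilde x\|^2+\|y-\tilde y\|^2},\qquad t_k=\frac{\gamma_k}{1+\alpha_k}.$$

**Step 3.** Set

$$x^{k+1}=\left(x-t_k\omega^{-1}(c-A^T\tilde y)\right)_+,\qquad y^{k+1}=y-t_k\omega(A\tilde x-b).$$

Increase $k$ by one and return to Step 1.

For integers $p\ge1$ and $N\ge4$, the *$(p,N)$-schedule* is

$$\omega_{iN+j}=4^{-i}\left(4^iN^{p-i}\right)^{j/N},\qquad0\le i<p,\quad0\le j<N.\tag{4}$$

Thus sweep $i$ rises geometrically from $4^{-i}$ towards $N^{p-i}$. Our bounds involve the constant

$$\mu=\frac{9(1+\|A\|^2)^2}{\Delta_1^2(2-\Delta_2)}.$$

Dividing $A,b,c$ by a number $\nu\ge\|A\|$ does not change $\Omega^*$. If $\nu=O(\|A\|)$ and $\Delta_1,\Delta_2$ are fixed, it gives $\mu=O(1)$ and $H=O(\kappa)$.

When $\|A\|<1$, the choice $\gamma_k=1+\alpha_k$ is allowed with $\Delta_1=1$ and $\Delta_2=1+\|A\|^2$. It gives $t_k=1$, which is Korpelevich's extragradient method [10]. Our results therefore cover that method too.

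Varying a weight of this kind is an established device. Examples are the self-adaptive penalty of He, Yang and Wang [8] and the primal weight of the solver PDLP [2]. These rules seek a balance between the primal and dual parts, whereas (4) deliberately passes through extreme imbalance. The idea of nesting two geometric scales comes from double scaling for network flows [1].

The bounds for the restarted primal-dual hybrid gradient method (PDHG) in [3] depend on the conditioning of $b$ and $c$. So do the bounds of Xiong and Freund [16] for a tuned fixed weight. For totally unimodular $A$ and integral data bounded by $U$, Hinder [9] obtains $O(Um^{2.5}\sqrt{\operatorname{nnz}(A)}\log(nU/\varepsilon))$ matrix-vector products, which is not polynomial in $\log U$.

The closest result is due to Cole, Hertrich, Tao and Végh [5]. They first obtained a first-order method whose complexity is polynomial in a condition number of $A$ and only polylogarithmic in the other data. It treats problems with upper bounds and also detects infeasibility. It calls an accelerated gradient method inside loops that round costs, search for the optimal value and fix variables. Its number of gradient steps is

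$$O(n^{1.5}m^2\|A\|_1^2\,\bar\kappa^3)$$

times the cube of a logarithm, where $\bar\kappa$ is the max circuit imbalance of $(A\mid-I)$.

By [5, Lemma 3.3], $\kappa^2\le nm^2\|A\|_1^2\bar\kappa^2$. Adding upper bounds, with the new rows multiplied by $\|A\|$, changes $\kappa$ by at most a constant factor. For solvable problems, Theorem 1 below therefore improves the polynomial factor of [5] by at least the order $\sqrt n\,\bar\kappa$, with a larger polylogarithmic factor. We know of no earlier bound of this type for a single primal-dual iteration with a prescribed scalar weight.

## 4. Convergence Results

**Theorem 1.** *Let $R=\operatorname{dist}(u^0,\Omega^*)$, and use the $(p,N)$-schedule with*

$$N\ge2^{50}\mu^5H^2(p\ln N)^3.\tag{5}$$

*Then the last iterate $u=u^{pN}$ has the following properties.*

i) $\|e(u)\|\le(2+\|A\|)\,2^{-3p/2}R$.

ii) *There are a feasible primal-dual pair $\hat u$ and $\xi\in\partial\Phi(\hat u)$ such that*

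$$\|u-\hat u\|\le2^{-3p/2}R,\qquad\|\xi\|\le2^{-3p/2}R,\qquad c^T\hat x-b^T\hat y\le2^{-p}R^2.$$

iii) $\operatorname{dist}(u,\Omega^*)\le37\sqrt{\mu H}\,2^{p/2}R$.

After the normalization of Section 3, condition (5) can be met with

$$pN=O\left(\kappa^2p^4\log^3(2\kappa p)\right).$$

By (1), the number of iterations needed from $u^0=0$ to reach $\|e(u)\|\le\varepsilon\|q\|$ is thus bounded independently of $b$ and $c$.

The proof has three steps. We describe one iteration, compare the iterate with a nearby point of the graph of $T$, and follow this comparison through a sweep.

Multiplying $x$ and $b$ by $\omega$ turns an iteration with weight $\omega$ into one with weight $1$. In the next two lemmas, therefore, $\omega=1$. We write

$$e=e(u),\qquad z=u-e,\qquad g=Mz+q,\qquad t=\frac{\gamma}{1+\alpha},\qquad\bar u=P_\Omega[u-tg].$$

Since $\alpha\le\|A\|^2$, we have $1/\mu\le t\le2$.

The first lemma puts the known PC inequality [4, 7] into the hybrid proximal form of Solodov and Svaiter [15].

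**Lemma 4.** *There is $\zeta\in T(z)$ such that $\bar y=y-t\zeta_y$ and, with $a^2=\|e\|^2+\|\zeta\|^2$,*

$$\|\bar u-w\|^2\le\|u-w\|^2-2t\zeta^T(z-w)-\frac t\mu a^2\qquad\text{for all }w\in\Omega.\tag{6}$$

*Proof.* Define $\tilde s=Mu+q-e$, and define $\bar s$ by $\bar u=u-tg+t\bar s$. Both vectors are nonnegative and have zero dual part. They are complementary to $z$ and $\bar u$, respectively. Put

$$s=\min\{\tilde s,\bar s\},\qquad\zeta=g-s,\qquad v=g-\tilde s=(I+M^T)e.$$

Then $\zeta\in T(z)$ and $\bar u=P_\Omega[u-t\zeta]$. Skew-symmetry gives $v^Te=\|e\|^2$ and $\|v\|^2=(1+\alpha)\|e\|^2$.

We have $(\zeta-v)^T(\bar u-z)=(\tilde s-s)^T\bar u\ge0$. The projection inequality now yields

$$\begin{aligned}\|\bar u-w\|^2&\le\|u-w\|^2-\|\bar u-u\|^2-2t\zeta^T(\bar u-w)\\&\le\|u-w\|^2-2t\zeta^T(z-w)-2t\|e\|^2-2tv^T(\bar u-u)-\|\bar u-u\|^2\\&\le\|u-w\|^2-2t\zeta^T(z-w)-t(2-\gamma)\|e\|^2.\end{aligned}$$

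Finally, $\zeta_i=v_i$ unless $\bar s_i<\tilde s_i$. In that case $z_i=0$ and $v_i<\zeta_i=(u_i-\bar u_i)/t\le e_i/t$. Hence

$$a^2\le(2+\alpha+t^{-2})\|e\|^2\le\mu(2-\Delta_2)\|e\|^2.\qquad∎$$

The next lemma is the central estimate. The quantities that measure progress in (7) and (8) also control the left side of (9), which will be the cost of raising the weight.

**Lemma 5.** *Let $\lambda\ge H$, $0<\tau\le1$ and $r^\circ\in\partial h(y^\circ)$. Let $(w,\xi)$, with $\xi=(d,r)$, minimize $\|u-w\|^2+\lambda^2\|\xi\|^2$ subject to $\xi\in T(w)$. Put $E=\|u-w\|^2$ and $Q=\|y-y^\circ\|^2$. Then there are $\Gamma,\Gamma^\circ\ge0$ such that*

$$\|\bar u-w\|^2\le E-t\left(2\Gamma+\frac{a^2}{2\mu}\right)+4\mu\|\xi\|^2,\tag{7}$$

$$\|\bar y-y^\circ\|^2\le Q-t(2\Gamma^\circ-8Ha^2)+4H\|r^\circ\|^2+4\|r^\circ\|\sqrt Q,\tag{8}$$

$$E+\lambda^2\|r\|^2\le4\tau^2\lambda^2\|\xi\|^2+\frac\lambda\tau(12\Gamma+110Ha^2)+6\lambda\Gamma^\circ+3\lambda^2\|r^\circ\|^2.\tag{9}$$

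*Proof.* The minimum exists because the graph of $T$ is closed. Comparison with $(z,\zeta)$ gives $\|\xi\|\le a$. By Lemma 2 there is $\hat y$ with $\zeta_y\in\partial h(\hat y)$ and $\|\hat y-y\|\le2Ha$. Define

$$\Gamma=(\zeta-\xi)^T(z-w),\qquad\Gamma^\circ=(\zeta_y-r^\circ)^T(\hat y-y^\circ).$$

Both are nonnegative by monotonicity.

*Proof of (7).* For $s>0$, write $w=w_s+s\xi_s$ with $\xi_s\in T(w_s)$. Minimality and (2) give

$$\lambda^2\|\xi-\xi_s\|^2\le2s\xi_s^T(u-w)+s^2\|\xi_s\|^2.$$

Thus $\xi_s\to\xi$ as $s\to0$. Dividing by $s$ and passing to the limit, we obtain $\xi^T(u-w)\ge0$. Therefore $\zeta^T(z-w)\ge\Gamma-a\|\xi\|$. Insert this in (6), and use $2a\|\xi\|\le a^2/(2\mu)+2\mu\|\xi\|^2$ and $t\le2$.

*Proof of (8).* We have

$$\begin{aligned}\zeta_y^T(y-y^\circ)&=\Gamma^\circ+(\zeta_y-r^\circ)^T(y-\hat y)+r^{\circ T}(y-y^\circ)\\&\ge\Gamma^\circ-3Ha^2-H\|r^\circ\|^2-\|r^\circ\|\sqrt Q.\end{aligned}$$

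Now expand $\|y-t\zeta_y-y^\circ\|^2$ and use $t^2\|\zeta_y\|^2\le2tHa^2$.

*Proof of (9).* Write $z=z'+\tau\lambda\zeta'$ with $\zeta'\in T(z')$. Comparison with $(z',\zeta')$ gives

$$E+\lambda^2\|\xi\|^2\le2a^2+(1+2\tau^2)\lambda^2\|\zeta'\|^2.$$

By Lemma 3,

$$E\le2\tau^2\lambda^2\|\xi\|^2+\frac{6\lambda}\tau(\Gamma+7Ha^2).\tag{10}$$

Next write $\hat y=y'+\lambda r'$ with $r'\in\partial h(y')$. By (2) and Lemma 3,

$$\|r'\|\le a,\qquad\|r'\|^2\le\|r^\circ\|^2+2\Gamma^\circ/\lambda.$$

We have $w_x\in X(b+r,c-d)$ and $y'\in Y(b+r',c)$. Lemma 1 therefore supplies $w''$ with

$$(d,r')\in T(w''),\qquad\|w''_x-w_x\|\le2Ha,\qquad\|w''_y-y'\|\le Ha.$$

Comparison with $(w'',(d,r'))$ gives

$$E+\lambda^2\|r\|^2\le2E+8H^2a^2+(3Ha+\lambda\|r'\|)^2+\lambda^2\|r'\|^2.$$

The right side is at most $2E+26H^2a^2+6\lambda\Gamma^\circ+3\lambda^2\|r^\circ\|^2$. Now apply (10) and $H\le\lambda/\tau$. ∎

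We turn to one sweep, in the scaled variables. Put

$$\theta=J/N,\qquad\beta=\exp\theta,\qquad D=\mathrm{diag}(\beta I,I),\qquad b_k=\beta^kb_0.$$

A *sweep of length $N$ and height $J$* is a sequence $u^{k+1}=D\bar u^k$, $0\le k<N$, where $\bar u^k$ is the result of an iteration with weight $1$ from $u^k$ for the data $(b_k,c)$. Let $T_k$, $h_k$ and $X_k=X(b_k,c)$ refer to these data. Then $h_{k+1}=\beta h_k$, and

$$(d,r)\in T_k(w)\iff(d,\beta r)\in T_{k+1}(Dw).\tag{11}$$

**Lemma 6.** *Let $N\ge4$, $J\ge\ln N$ and $N\ge2^{50}\mu^5H^2J^3$. Let $r^\circ\in\partial h_N(y^\circ)$, and put*

$$S^2=\operatorname{dist}^2(x^0,X_0)+\|y^0-y^\circ\|^2+N^2\|r^\circ\|^2.$$

*Then there are $w$ and $\xi\in T_N(w)$ with*

$$\|u^N-w\|^2+16\mu N\|\xi\|^2\le S^2/64.\tag{12}$$

*Moreover,*

$$\|y^N-y^\circ\|^2\le512\mu HS^2,\qquad\beta^{-N}\operatorname{dist}(x^N,X_N)\le1.2\,S.\tag{13}$$

*Proof.* Put $r_k^\circ=\beta^{k-N}r^\circ$, so that $r_k^\circ\in\partial h_k(y^\circ)$ and $\|r_k^\circ\|\le\|r^\circ\|$. Choose

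$$\Lambda=128\sqrt{\mu N},\qquad\sigma_k=32^{2k/N},\qquad\lambda_k=\frac\Lambda{\sqrt{\sigma_k}},\qquad\tau=\frac1{6\sqrt J},\qquad\delta=\frac1{32\mu H}.$$

The hypotheses give $\theta\le1/4$, $\lambda_k\ge4\sqrt{\mu N}\ge H$, and

$$\theta\Lambda H\mu^2/\tau=768\,\mu^{5/2}HJ^{3/2}N^{-1/2}\le2^{-15}.\tag{14}$$

Consider the potential

$$W_k=\min_{\xi\in T_k(w)}\left\{\sigma_k\|u^k-w\|^2+\Lambda^2\|\xi\|^2\right\}+\delta\|y^k-y^\circ\|^2.$$

Fix $k$, write $\sigma=\sigma_k$ and $\lambda=\lambda_k$, and apply Lemma 5 with the pair $(y^\circ,r^\circ_k)$. By (11), its minimizer gives a candidate for $W_{k+1}$. Both $\beta^2$ and $\beta^2\sigma_{k+1}/\sigma_k$ are at most $\exp(4\theta)\le1+8\theta$. Hence

$$W_{k+1}\le(1+8\theta)\sigma\|\bar u^k-w\|^2+\Lambda^2\|\xi\|^2+8\theta\sigma\lambda^2\|r\|^2+\delta\|\bar y^k-y^\circ\|^2.$$

Insert (7) and (8). The last two terms of (8) sum to at most $Q/N+8N\|r^\circ\|^2$, and $8\delta H=1/(4\mu)$. We obtain

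$$\begin{aligned}W_{k+1}\le{}&W_k+\frac{\delta Q}N+8\delta N\|r^\circ\|^2+12\mu\sigma\|\xi\|^2\\&+8\theta\sigma(E+\lambda^2\|r\|^2)-\frac1\mu\left(2\sigma\Gamma+\frac{\sigma a^2}{4\mu}+2\delta\Gamma^\circ\right).\end{aligned}$$

Now insert (9). The terms in $\Gamma$, $a^2$ and $\Gamma^\circ$ are absorbed by the final bracket, because (14) and $\sigma\lambda\le32\Lambda$ imply

$$\frac{96\theta\lambda}\tau\le\frac2\mu,\qquad\frac{880\theta\lambda H}\tau\le\frac1{4\mu^2},\qquad48\theta\sigma\lambda\le\frac{2\delta}\mu.$$

The coefficient of $\Lambda^2\|\xi\|^2$ is $12\mu/\lambda^2+32\theta\tau^2\le2/N$. The coefficient of $\|r^\circ\|^2$ is at most $8\delta N+24\theta\Lambda^2\le N$. Therefore

$$W_{k+1}\le(1+2/N)W_k+N\|r^\circ\|^2.\tag{15}$$

Let $x^*$ be the point of $X_0$ nearest to $x^0$. By Lemma 1 there is $w^\circ=(x^\circ,y^\circ)$ with $(0,r_0^\circ)\in T_0(w^\circ)$ and $\|x^\circ-x^*\|\le H\|r_0^\circ\|$. This candidate gives

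$$W_0\le2\|x^0-x^*\|^2+2\|y^0-y^\circ\|^2+N^2\|r^\circ\|^2.$$

By (15), $W_N\le2\exp(2)S^2\le16S^2$. Since $\sigma_N=2^{10}$, this proves (12) and the first part of (13).

For the second part, put $w_k^\circ=D^kw^\circ$, so that $(0,r_k^\circ)\in T_k(w_k^\circ)$. Monotonicity gives

$$\zeta^T(z-w_k^\circ)\ge-\|r_k^\circ\|\left(\|u^k-w_k^\circ\|+a\right).$$

Inserting this in (6) and maximizing over $a$, we get

$$\|\bar u^k-w_k^\circ\|\le\|u^k-w_k^\circ\|+2\mu\|r_k^\circ\|.$$

Hence $\beta^{-k}\|u^k-w_k^\circ\|$ grows by at most $2\mu\|r_0^\circ\|$ per iteration. Since $\|r_0^\circ\|\le\|r^\circ\|/N$,

$$\beta^{-N}\operatorname{dist}(x^N,X_N)\le S+(2H+2\mu N)\|r_0^\circ\|\le(1+4\mu/N)S\le1.2\,S.\qquad∎$$

*Proof of Theorem 1.* We return to the original variables. We construct $y_i^\circ$ and $r_i\in\partial h(y_i^\circ)$, for $0\le i\le p$, such that the numbers

$$S_i^2=16^{-i}\operatorname{dist}^2(x^{iN},X(b,c))+\|y^{iN}-y_i^\circ\|^2+N^{2(p-i+1)}\|r_i\|^2$$

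satisfy $S_{i+1}^2\le S_i^2/8$. Let $y_0^\circ$ be the dual solution nearest to $y^0$, and let $r_0=0$. Then $S_0=R$.

In scaled variables, sweep $i$ has $b_0=4^{-i}b$, $b_N=N^{p-i}b$, and height between $\ln N$ and $p\ln N$. Lemma 6 applies with $y^\circ=y_i^\circ$, $r^\circ=N^{p-i}r_i$ and $S=S_i$. Let $w$ and $\xi=(d,r)$ be given by (12), and let $\hat w$ be given by Lemma 2. Set $y_{i+1}^\circ=\hat w_y$ and $r_{i+1}=r/N^{p-i}$.

By (12), the last two terms of $S_{i+1}^2$ sum to at most $S_i^2/32$. By (13), the first is at most $0.09\,S_i^2$. This proves the recursion, so $S_i\le2^{-3i/2}R$.

In particular,

$$\operatorname{dist}(x^{pN},X(b,c))\le4^pS_p\le2^{p/2}R.$$

By (13) and the triangle inequality,

$$\|y^{pN}-y_0^\circ\|\le\sum_{i<p}\left(\sqrt{512\mu H}\,S_i+S_{i+1}\right)\le36\sqrt{\mu H}\,R.$$

These two bounds give iii).

The last sweep ends at scale $N\ge1$, so undoing the scaling does not increase the left side of (12). For the original data we obtain $\xi\in T(w)$ with

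$$\|u-w\|^2+16\mu N\|\xi\|^2\le8^{-p-1}R^2.$$

Consequently

$$\|u-w\|+H\|\xi\|\le2^{-3p/2}R,\qquad\|\xi\|\le2^{-3p/2}R/\sqrt N.$$

The map $e$ is $(2+\|A\|)$-Lipschitz and $\|e(w)\|\le\|\xi\|$, which gives i). For ii), take $\hat u=\hat w$ from Lemma 2. Since $\Phi$ vanishes on $\Omega^*$, the subgradient inequality and iii) give

$$\Phi(\hat u)\le\|\xi\|\operatorname{dist}(\hat u,\Omega^*)\le38\sqrt{\mu H/N}\;2^{-p}R^2\le2^{-p}R^2.\qquad∎$$

## 5. An Extension—A Schedule Without Parameters

Condition (5) requires bounds on $\|A\|$ and $H$, and $p$ depends on the desired accuracy. Both requirements can be removed.

The *universal schedule* consists of blocks $j=1,2,\dots$, where block $j$ is the $(p_j,p_j^4)$-schedule with $p_j=4^j$. The iteration continues from one block to the next. Block $j$ ends at an index $k_j\le2p_j^5$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Use the universal schedule, let $R=\operatorname{dist}(u^0,\Omega^*)$, and suppose that $p_j\ge C(\mu^5H^2)^3$. Then*

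$$\|e(u^{k_j})\|\le(2+\|A\|)\,2^{-p_j}R.$$

*Moreover, $u^{k_j}$ is within $2^{-p_j}R$ of a feasible pair $\hat u$ such that $\Phi(\hat u)\le2^{-p_j/6}R^2$ and $\operatorname{dist}(0,\partial\Phi(\hat u))\le2^{-p_j}R$.*

*Proof.* Put $K=\mu^5H^2$, and call a block *bad* if it violates (5). A bad block has $p_i<2^{56}K\ln^3p_i$, hence $p_i=O(K^{1.1})$.

For $u^*\in\Omega^*$, inequality (6) shows that an iteration with weight $\omega$ does not increase

$$\left(\omega^2\|x-x^*\|^2+\|y-y^*\|^2\right)^{1/2}.$$

Lowering $\omega$ does not increase this quantity either. Raising $\omega$ by a factor multiplies it by at most that factor. A $(p,N)$-block starts at scale $1$ and ends at scale $N\ge1$, so it multiplies the distance to $\Omega^*$ by at most $N^{p^2}$. All bad blocks together therefore contribute a factor $2^{O(K^3)}$.

By Theorem 1 iii), any other block $i$ contributes at most $2^{p_i}$, and $\sum_{i<j}p_i\le p_j/3$. For large $C$, block $j$ is not bad and starts at distance at most $2^{5p_j/12}R$ from $\Omega^*$. Apply Theorem 1 to this block. ∎

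## 6. Transportation Problems and Lower Bounds

The test problems of [7] are transportation problems, whose matrices are totally unimodular. For such matrices and integral data, a small subgradient certifies optimality.

**Theorem 3.** *Let $A$ be totally unimodular, let $b,c$ be integral with entries bounded in absolute value by $U\ge1$, and let $\Omega^*\ne\emptyset$. Fix $\Delta_1,\Delta_2$, and take $u^0=0$ and $0<\varepsilon\le1/2$.*

i) *If the data are divided by $\nu$, where $\|A\|\le\nu\le\sqrt{mn}$, then a $(p,N)$-schedule depending only on $m,n,\nu,U,\varepsilon$ gives $\operatorname{dist}(u^{pN},\Omega^*)\le\varepsilon$ with*

$$pN=O\left(\nu^2m^2\log^7(mnU/\varepsilon)\right).$$

ii) *On the original data, the universal schedule reaches the same accuracy in a number of iterations polynomial in $m$, $n$ and $\log(U/\varepsilon)$.*

*Proof.* The inverse of a nonsingular submatrix of $A$ has entries $0,\pm1$. Thus $H\le m$ for the original data, and $H\le\nu m$ after division. By (1), $R\le m\sqrt{m+n}\,U$.

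For the original data, suppose that $\xi\in\partial\Phi(\hat u)$ and $\hat u\notin\Omega^*$. Intersect the cone of feasible directions at $\hat u$ with $[-1,1]^{m+n}$. The resulting polytope is described by a totally unimodular system, so its vertices are integral [14, Chapter 19]. Some vertex $v$ has $q^Tv<0$. Hence $\xi^Tv\le q^Tv\le-1$, and $\|\xi\|\ge(m+n)^{-1/2}$.

Division by $\nu$ divides this threshold by $\nu$. It follows that the pair $\hat u$ of Theorem 1 is optimal and within $\varepsilon$ of $u^{pN}$ for some $p=O(\log(mnU/\varepsilon))$. This proves i). The same argument with Theorem 2 and $\|A\|\le\sqrt{mn}$ proves ii). ∎

A transportation problem with $\ell$ sources and destinations in total has $\|A\|^2=\ell$. Theorem 3 then gives $O(\ell^3\log^7(\ell U/\varepsilon))$ iterations.

For comparison, Liu, Lu and Ge [11] obtain a contraction factor $1-1/(8\ell^3)$ for PDHG on these problems, but only after an identification phase whose length depends on the instance. Sweeping gives the order $\ell^3$ from the start, up to logarithmic factors.

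We finally show that the weight must be allowed both to fall and to become large. The first example is a rescaling of the test problem in [9, Table 1].

**Theorem 4.** *Let $A=(1\ \ 1)$, $u^0=0$ and $0<\varepsilon\le1/4$. The weights and the factors $\gamma_k$ may depend on the data and the iterates.*

i) *If $\omega_k$ is nondecreasing, $b=1$ and $c=(1,1+2\varepsilon)^T$, then $\|e(u^k)\|_\infty\ge\varepsilon$ for all $k\le(32\varepsilon)^{-1/2}$.*

ii) *If $\omega_k\le\bar\omega$ for all $k$, $b=\varepsilon$ and $c=(1,1)^T$, then $\|e(u^k)\|_\infty\ge\varepsilon$ for all $k\le1/(2\bar\omega\varepsilon)$.*

*Proof.* In both cases $\tilde y^j\le y^j+\omega_jb$ and $y^{j+1}\le y^j+2\omega_jb$. Also, $x$ remains zero until some $\tilde y^j$ exceeds $1$. In case ii) this gives $x^k=0$, so $|Ax^k-b|=\varepsilon$.

In case i), suppose that $\tilde y^j>1$ for some $j<k$. Then $2k\omega_j>1$, and all later weights also exceed $1/(2k)$. The difference $x_1-x_2$ remains nonnegative and grows by at most $4\varepsilon/\omega_i$ in iteration $i$. Whether or not such a $j$ exists, we conclude that

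$$0\le x_1^k-x_2^k\le8k^2\varepsilon\le1/4.$$

If $\|e(u^k)\|_\infty<\varepsilon$, then $x_1^k+x_2^k>3/4$, so both components exceed $1/4$. The first two components of $e(u^k)$ must then equal $1-y^k$ and $1+2\varepsilon-y^k$. They differ by $2\varepsilon$, a contradiction. ∎

## 7. Conclusion

A scaling that has no effect on $M$ can have a decisive effect on the PC method. At constant weight, the two-variable example of Theorem 4 needs $\Omega(\varepsilon^{-1/2})$ iterations, even with the best weight for that instance. With sweeps, every solvable problem with that matrix needs a number of iterations polylogarithmic in $\|q\|/\varepsilon$.

The constants in our proofs are far too large to recommend (4) as a practical schedule, and we report no computations. The guarantees concern the ends of blocks, and the Euclidean distance to $\Omega^*$ need not decrease between them. We have not tried to optimize the logarithmic factors, and we leave open whether the same schedules work for PDHG.

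## References

[1] R. K. Ahuja, A. V. Goldberg, J. B. Orlin and R. E. Tarjan, Finding minimum-cost flows by double scaling, *Math. Programming*, **53** (1992), 243–266.

[2] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue and W. Schudy, Practical large-scale linear programming using primal-dual hybrid gradient, *Advances in Neural Information Processing Systems*, **34** (2021), 20243–20257.

[3] D. Applegate, O. Hinder, H. Lu and M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Math. Programming*, **201** (2023), 133–184.

[4] X. Cai, G. Gu and B. S. He, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, *Comput. Optim. Appl.*, **57** (2014), 339–363.

[5] R. Cole, C. Hertrich, Y. Tao and L. A. Végh, A first order method for linear programming parameterized by circuit imbalance, arXiv:2311.01959.

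[6] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos, Sensitivity theorems in integer linear programming, *Math. Programming*, **34** (1986), 251–264.

[7] B. S. He, Further developments in an iterative projection and contraction method for linear programming, *J. Comput. Math.*, **11** (1993), 350–364.

[8] B. S. He, H. Yang and S. L. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities, *JOTA*, **106** (2000), 337–356.

[9] O. Hinder, Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs, arXiv:2309.03988.

[10] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i matematicheskie metody*, **12** (1976), 747–756.

[11] T. Liu, H. Lu and D. Ge, On finite identification in PDHG for linear programming, arXiv:2612.41255.

[12] O. L. Mangasarian and T.-H. Shiau, Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems, *SIAM J. Control Optim.*, **25** (1987), 583–595.

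[13] R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer-Verlag, Berlin, 1998.

[14] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[15] M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.*, **7** (1999), 323–345.

[16] Z. Xiong and R. M. Freund, Computational guarantees for restarted PDHG for LP based on "limiting error ratios" and LP sharpness, arXiv:2312.14774.
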